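# Optimal regularity and duality for nondifferentiable multiobjective problems of Dirichlet type: square root terms and zonotopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiobjective variational problems in $d\ge2$ independent variables are considered. Each objective is a Dirichlet type integral plus the integral of a support function of the state, and the state lies in a polyhedron. For square root terms $(x^TB_ix)^{1/2}$, with semidefinite matrices that are constant, or of class $C^2$ and subject to a constant rank condition, we prove that efficient solutions have locally bounded second derivatives. Hence every efficient value is attained in the Wolfe and Mond–Weir duals posed in this class of functions. For support functions of fixed polytopes, these conclusions hold for all data if and only if the polytopes are zonotopes. More generally, for sums of polytopes and sets with $C^{1,\gamma}$ support functions, the exact condition is central symmetry of all exposed faces.

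## 1. Introduction

Wolfe and Mond–Weir [14] duals of multiobjective variational problems were studied by Bector and Husain [5]. In [9], Kim and Kim added to the $i$th objective a term $(x^TB_i(t)x)^{1/2}$ with $B_i$ positive semidefinite. Such a term is the support function of an ellipsoid, and Mond and Schechter [13] used general support functions in nondifferentiable duality. For vector problems with multiple integrals, see [12].

In this theory the Euler equation is a pointwise constraint of the dual. A strong duality theorem therefore asserts that an efficient solution is smooth enough to be dual feasible. Smoothness is usually assumed. In [9] the functions are piecewise smooth, and the converse theorem uses the norm $\|x\|_\infty+\|Dx\|_\infty+\|D^2x\|_\infty$. With one independent variable, a regular Euler equation with bounded multipliers bounds $D^2x$. With several variables it does not, and the question becomes one of optimal regularity for a free boundary system.

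Three cases of this question have been settled. Uraltseva [18] treated the scalar term $|x|$. Savin and Yu [16], and later Wang and Zhou [19], treated the constraint $x_1\ge\dots\ge x_n$. For the Euclidean norm of a vector function the question was posed by Andersson, Shahgholian, Uraltseva and Weiss [3], and it was recently answered by Du, Tang and Wang [6].

In this paper we ask which nondifferentiable terms admit such a theory. For Dirichlet type integrands and affine state constraints we prove the following.

* Efficient solutions are locally $C^{1,1}$ for any number of degenerate square root terms, and more generally for sums of $C^{1,\gamma}$ seminorms. The estimate does not depend on the weights of the objectives. Variable matrices must be $C^2$ and satisfy a constant rank condition (Theorem 1). Strong duality follows, without a constraint qualification (Theorem 3).
* If one of the sets has an exposed face that is not centrally symmetric, then both conclusions fail, even for a strictly convex problem (Theorem 4).
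* For fixed sums of polytopes and sets with $C^{1,\gamma}$ support functions, this is the only obstruction (Theorem 5). The admissible polytopes are exactly the zonotopes.
* The Dirichlet structure is needed. With square root terms, an arbitrarily small quadratic coupling of the gradients can destroy the regularity (Theorem 6).

We follow the harmonic quadratic part of the solution through the scales, as in [2]. In [8] it was shown, for the scalar two-phase problem, that this part decreases when it is large and the affine part is small. Here each term acts only on a subspace, and the terms disturb one another. We control them with a Lyapunov function (Lemma 3), which gives a continuous analogue of the boundedness of successive projections [1,11]. The singularities in Section 5 come from a resonant second harmonic, as in the nonconvex problem of [4].

All estimates are interior. Gradient constraints and converse duality are not considered.

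## 2. Notations and preliminary results

Let $\Omega\subset R^d$, $d\ge2$, be a bounded Lipschitz domain and let $P=\{1,\dots,p\}$. Put
$$s(x|C)=\max_{z\in C}x\cdot z,\qquad Z=H^1(\Omega,R^n)\cap W^{2,\infty}_{\rm loc}(\Omega,R^n).$$
Let $C_i(t)\subset R^n$ be nonempty compact convex sets depending continuously on $t\in\bar\Omega$. Our problem is

$$\text{(MP)}\quad\text{Minimize }\ J(x)=\big(J_1(x),\dots,J_p(x)\big),\qquad J_i(x)=\int_\Omega\big[f^i(t,x,Dx)+s(x|C_i(t))\big]dt,$$
$$\text{subject to}\quad x-\phi\in H^1_0(\Omega,R^n),\qquad g(x(t))\le0\ \text{ a.e.}$$

Its feasible set is denoted by $X$. In the following hypotheses $\gamma>0$ is arbitrary. By decreasing it we may assume that $\gamma\le1/4$.

**(H1)** The integrands are of *Dirichlet type*:
$$f^i(t,x,Dx)=\frac12\sum_{\alpha,\beta=1}^d a_i^{\alpha\beta}(t)\,\partial_\alpha x\cdot\partial_\beta x+V^i(t,x).$$
The matrices $a_i$ are symmetric, positive definite and continuous on $\bar\Omega$, and of class $C^2$ in $\Omega$. The functions $V^i$ are continuous on $\bar\Omega\times R^n$ and differentiable in $x$, with
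$$|V^i_x(t,x)-V^i_x(t',x')|\le c(|t-t'|^\gamma+|x-x'|).$$
The components $g^1,\dots,g^m$ of $g$ are affine, with gradients $b_1,\dots,b_m$, and $m=0$ is allowed. The function $\phi\in H^1(\Omega,R^n)$ takes values in $K=\{g\le0\}$.

Call a norm *smooth* if it is differentiable away from the origin and its gradient is $\gamma$-Hölder on the unit sphere. The absolute value on $R$ is an example.

**(H2)** There are smooth norms $\varphi_k$ on $R^{n_k}$, matrices $A_k(t)$ of size $n_k\times n$ $(1\le k\le l)$, and a partition of $\{1,\dots,l\}$ into possibly empty sets $I_1,\dots,I_p$, such that
$$s(x|C_i(t))=\sum_{k\in I_i}\varphi_k(A_k(t)x).$$
The $A_k$ are continuous on $\bar\Omega$ and of class $C^2$ in $\Omega$. With $A_{l+j}=b_j^T$, the matrix $\sum_{k\in S}A_k^TA_k$ has constant rank in $\Omega$ for each $S\subset\{1,\dots,l+m\}$.

The rank condition is automatic for constant matrices. The terms of [9] correspond to
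$$C_i(t)=\{B_i(t)\omega:\ \omega^TB_i(t)\omega\le1\},$$
with Euclidean norms and $A_i=B_i^{1/2}$. If $B_i$ is $C^2$ and of constant rank, then $B_i^{1/2}$ is $C^2$, by the Cauchy integral around the positive eigenvalues.

**Definition 1.** A point $x^0\in X$ is an *efficient solution* of (MP) if there is no $x\in X$ with $J_i(x)\le J_i(x^0)$ for all $i\in P$ and $J(x)\ne J(x^0)$.

Let $q=2d$. Let $U_r$ be the open ball of radius $r$ about $0\in R^d$, and let $\mathbb S$ be the unit sphere with normalized measure $d\theta$. Denote by $\mathcal H^n$ the space of $R^n$-valued homogeneous harmonic polynomials of degree two, with the inner product and norm of $L^2(\mathbb S)$. The orthogonal projection $\Pi$ onto $\mathcal H^n$ extends boundedly to $L^1(\mathbb S)$. It annihilates constants and odd functions. The constant $c$ may change from line to line.

The first lemma is a form of the standard expansion used in [2,8].

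**Lemma 1.** *Let $u\in W^{2,q}(U_4,R^n)$ satisfy $|u|\le\Lambda$ and $\int_{U_\rho}|\Delta u|^q\le\Lambda^q\rho^d$ for $0<\rho\le4$. Put $\ell(t)=u(0)+Du(0)t$. There is a locally absolutely continuous map $M:[0,\infty)\to\mathcal H^n$ such that, with $r=e^{-\sigma}$ and $c=c(d,n)$,*
$$M'(\sigma)=-\frac1{d+2}\,\Pi\big[(\Delta u)(r\,\cdot)\big]\quad\text{a.e.},\tag{1}$$
$$|M(0)|\le c\Lambda,\qquad |M(\sigma)-M(\sigma')|\le c\Lambda(1+|\sigma-\sigma'|),\tag{2}$$
$$\big|r^{-2}(u-\ell)(rt)-M(\sigma)(t)\big|\le c\Lambda\qquad(|t|\le2).\tag{3}$$

**Proof.** Let $\Gamma$ be the fundamental solution of $\Delta$, and extend $f=\Delta u$ by zero. Then $u=\Gamma*f+H$, where $H$ is harmonic and $|H|\le c\Lambda$ in $U_4$. Define
$$M(\sigma)(t)=\frac12D^2H(0)[t,t]+\frac12\int_{|y|>r}D^2\Gamma(y)[t,t]\,f(y)\,dy .$$
Polar coordinates give
$$M'(\sigma)(t)=\frac12\int_{\mathbb S}\big(|t|^2-d(\theta\cdot t)^2\big)f(r\theta)\,d\theta .$$
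The kernel is a spherical harmonic of degree two in $\theta$. Also $\int_{\mathbb S}(\theta\cdot t)^2Q(\theta)d\theta=2Q(t)/(d(d+2))$ for $Q\in\mathcal H^n$. This proves (1). The integral of $|M'|$ over $[\sigma,\sigma+1]$ is at most $cr^{-d}\int_{U_r}|f|\le c\Lambda$, and (2) follows.

Up to an error $c\Lambda r$ coming from $H$, the difference in (3) equals $\int k(t,y)f(ry)\,dy$, where
$$k(t,y)=\Gamma(y-t)-\Gamma(y)+t\cdot\nabla\Gamma(y)-\tfrac12\mathbf 1_{\{|y|>1\}}D^2\Gamma(y)[t,t].$$
For $|t|\le2$ the kernel is bounded in $L^{q/(q-1)}(U_4)$, and $|k(t,y)|\le c|y|^{-d-1}$ for $|y|\ge4$. The integral hypothesis holds for $f(r\,\cdot)$ and all $\rho>0$. Hölder's inequality on $U_4$ and on dyadic annuli gives (3). □

For an affine map $L$ put $\|L\|=|L(0)|+|DL|$. The next lemma is the place where central symmetry is used.

**Lemma 2.** *Let $\varphi$ be a smooth norm on $R^N$ and let $L:R^d\to R^N$ be affine and nonzero. The following hold with $c$ depending only on $d$, $\gamma$ and $\varphi$.*

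(a) *If $|v-L|\le\varepsilon\|L\|$ on $\mathbb S$, and $\zeta$ is measurable with $\zeta(\theta)\in\partial\varphi(v(\theta))$ a.e., then $\int_{\mathbb S}|\zeta-\nabla\varphi(L)|\,d\theta\le c\varepsilon^\gamma$.*

(b) $\displaystyle\int_0^\infty\big|\Pi[\nabla\varphi(L(r\,\cdot))]\big|\,\frac{dr}r\le c.$

**Proof.** The gradient of $\varphi$ is homogeneous of degree zero, and $\partial\varphi(0)$ is bounded. Hence
$$|\zeta-\nabla\varphi(w)|\le c\,(|v-w|/|w|)^\gamma\qquad\text{for }w\neq0,\ \zeta\in\partial\varphi(v).$$
So (a) follows once we show that $\int_{\mathbb S}|L|^{-\gamma}\le c\|L\|^{-\gamma}$. After a rotation, some component of $L$ has the form $\alpha+\beta\theta_1$ with $|\alpha|+|\beta|\ge\|L\|/c$. If $|\alpha|\ge2|\beta|$, the bound is immediate. Otherwise $|\beta|\ge\|L\|/(3c)$. The set where $\theta_1$ lies in a given interval of length $\delta$ has measure at most $c\delta^{1/2}$, and the bound follows since $\gamma<1/2$.

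For (b), observe that $\nabla\varphi$ is odd. Thus $\Pi[\nabla\varphi(L)]=0$ if $L$ is constant or linear. In the remaining case put $\rho=r|DL|/|L(0)|$. Use (a) to compare $L(r\,\cdot)$ first with its constant part and then with its linear part. This gives
$$\big|\Pi[\nabla\varphi(L(r\,\cdot))]\big|\le c\min(\rho,1/\rho)^\gamma,$$
which is integrable with respect to $d\rho/\rho$. □

**Lemma 3.** *Let $E_1,\dots,E_N$ be subspaces of a Euclidean space. Let $\pi_S$ be the orthogonal projection onto $\sum_{k\in S}E_k$, write $\pi_k=\pi_{\{k\}}$, and let $\kappa\ge1$ satisfy*
$$|\pi_SM|\le\kappa\max_{k\in S}|\pi_kM|\quad\text{for all }M\text{ and all }S\neq\emptyset.$$
*Let $R>0$ and $0<\eta\le1$. Suppose that $M(\sigma)$ is locally absolutely continuous on $[0,\infty)$ and that, almost everywhere, $M'=e+\sum_kY_k$ with $Y_k\in E_k$ and*
$$|\pi_kM|\ge R\quad\Longrightarrow\quad\langle M,Y_k\rangle\le-\eta\,|\pi_kM|\,|Y_k|.\tag{4}$$
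*Then $|M(\sigma)|\le|M(0)|+R(2\kappa/\eta)^N+\int_0^\infty|e|$ for all $\sigma$.*

**Proof.** We may assume that $N\ge1$. Put $R_0=0$ and $R_j=R(2\kappa/\eta)^j$ for $j\ge1$. Define
$$\Phi_S=|M-\pi_SM|^2+R_{|S|}^2,\qquad \Phi=\max_{S\subset\{1,\dots,N\}}\Phi_S .$$
Fix $\sigma>0$ at which $M$ and $\Phi$ are differentiable and the hypotheses hold. Let $S$ attain the maximum and put $j=|S|$. Then $\Phi'=\Phi_S'$ at $\sigma$. Comparison with $\Phi_\emptyset$ gives $|\pi_SM|\le R_j$.

Let $k\notin S$. Comparison with $\Phi_{S\cup\{k\}}$ gives
$$|\pi_{S\cup\{k\}}M|^2\ge R_{j+1}^2-R_j^2>R_{j+1}^2/4 .$$
Hence some $k'\in S\cup\{k\}$ satisfies
$$|\pi_{k'}M|>R_{j+1}/(2\kappa)\ge\max(R,R_j/\eta).$$
For $k'\in S$ we have $|\pi_{k'}M|\le R_j$, so $k'=k$. By (4),
$$\langle M-\pi_SM,Y_k\rangle\le(-\eta|\pi_kM|+R_j)|Y_k|\le0 .$$
For $k\in S$ the left side vanishes. Therefore $\Phi'\le2\sqrt\Phi\,|e|$ a.e. Since $\Phi>0$, $|M|\le\sqrt\Phi$ and $\sqrt{\Phi(0)}\le|M(0)|+R_N$, the result follows by integration. □

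## 3. Optimality

For $\tau\ge0$ with $\sum_i\tau_i=1$, put
$$a_\tau=\sum_i\tau_ia_i,\qquad \mathcal L_\tau x=\sum_{\alpha,\beta}\partial_\alpha(a_\tau^{\alpha\beta}\partial_\beta x).$$
We first obtain multipliers by standard arguments. Throughout this section, constants depend on the subdomain $\Omega'\Subset\Omega$ and on the data other than $\phi$. They do not depend on $x^0$ or $\tau$.

**Lemma 4.** *Assume* (H1) *and* (H2), *and let $x^0$ be efficient. Then $x^0\in W^{2,q}_{\rm loc}$. There are $\tau$ as above, measurable functions $\zeta_k(t)\in\partial\varphi_k(A_k(t)x^0(t))$, and $\lambda\in L^2(\Omega,R^m)$ such that, with $z_i=\sum_{k\in I_i}A_k^T\zeta_k$, almost everywhere*
$$\mathcal L_\tau x^0=\sum_i\tau_i\big[V^i_x(t,x^0)+z_i\big]+\sum_j\lambda_jb_j,\tag{5}$$
$$z_i\in C_i(t),\quad x^0\cdot z_i=s(x^0|C_i(t)),\quad\lambda\ge0,\quad\lambda\cdot g(x^0)=0.\tag{6}$$
*Moreover,*
$$\|x^0\|_{W^{2,q}(\Omega')}+\|\lambda\|_{L^\infty(\Omega')}\le c\,(1+\|x^0\|_{L^2(\Omega)}).\tag{7}$$

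**Proof.** Let $\tilde J_i$ be obtained from $J_i$ by linearizing $V^i$ at $x^0$. It is convex and continuous on $H^1$. For $x\in X$ and $0<\varepsilon<1$,
$$J_i(x^0+\varepsilon(x-x^0))\le J_i(x^0)+\varepsilon\big(\tilde J_i(x)-\tilde J_i(x^0)\big)+O(\varepsilon^2).$$
Thus no $x\in X$ strictly decreases all the $\tilde J_i$. By separation in $R^p$, $x^0$ minimizes $\sum_i\tau_i\tilde J_i$ on $X$ for some $\tau$.

The sum and chain rules, with the subdifferential formula for convex integral functionals [15], give functions $\zeta_k$ as in the statement with the following property. If
$$G=\sum_i\tau_i[V_x^i(t,x^0)+z_i],$$
then $x^0$ minimizes over $X$ the strictly convex functional
$$E(x)=\int_\Omega\Big[\frac12\sum a_\tau^{\alpha\beta}\partial_\alpha x\cdot\partial_\beta x+G\cdot x\Big]dt .$$
Each $z_i$ is a subgradient of $s(\cdot|C_i(t))$ at $x^0(t)$, which gives the first two relations in (6).

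Let $x_\varepsilon$ minimize $E(x)+\frac1{2\varepsilon}\int\operatorname{dist}(x,K)^2$ on $\phi+H_0^1$. Then
$$\mathcal L_\tau x_\varepsilon=G+\nu_\varepsilon,\qquad\nu_\varepsilon=\varepsilon^{-1}(x_\varepsilon-\operatorname{proj}_Kx_\varepsilon)\in H^1_0 .$$
The map $I-\operatorname{proj}_K$ is monotone, so almost everywhere $\partial_ex_\varepsilon\cdot\partial_e\nu_\varepsilon\ge0$ for all directions $e$. Diagonalizing $a_\tau(t)$, we get $\sum a_\tau^{\alpha\beta}\partial_\alpha x_\varepsilon\cdot\partial_\beta\nu_\varepsilon\ge0$. Testing the equation with $\nu_\varepsilon$ now yields $\|\nu_\varepsilon\|_{L^2}\le\|G\|_{L^2}$.

Comparison with $\phi$ bounds $x_\varepsilon$ in $H^1$. Every weak limit lies in $X$ and minimizes $E$ there, so $x_\varepsilon\to x^0$ weakly in $H^1$ and strongly in $L^2$. Let $\nu$ be a weak limit of $\nu_\varepsilon$. Then $\mathcal L_\tau x^0=G+\nu$, and hence $x^0\in H^2_{\rm loc}$.

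For $K$-valued $w\in L^2$, the inequality $\int\nu_\varepsilon\cdot(w-\operatorname{proj}_Kx_\varepsilon)\le0$ passes to the limit. So $\nu(t)$ lies in the normal cone of $K$ at $x^0(t)$ a.e. By Carathéodory's theorem, $\nu=\sum\lambda_jb_j$ with $\lambda\ge0$ supported on a set of active constraints with independent gradients. We take the first such set in a fixed ordering. Then $\lambda$ is measurable and $|\lambda|\le c|\nu|$.

The first and second derivatives of $g^j(x^0)$ vanish a.e. on its zero set. Hence $\nu\cdot\mathcal L_\tau x^0=0$ a.e., and
$$|\nu|^2+|\mathcal L_\tau x^0|^2=|G|^2\le c(1+|x^0|)^2 .$$
Finitely many applications of the interior $W^{2,r}$ estimates and the Sobolev embedding [7, Chapters 7–9] give (7). □

**Theorem 1 (Optimal Regularity).** *Assume* (H1) *and* (H2). *Every efficient solution $x^0$ of* (MP) *belongs to $Z$. For each $\Omega'\Subset\Omega$ there is a constant $c$, independent of $x^0$ and $\phi$, such that*
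$$\|x^0\|_{W^{2,\infty}(\Omega')}\le c\,(1+\|x^0\|_{L^2(\Omega)}).$$

**Proof.** *Step 1. Normalization.* Take the multipliers of Lemma 4, put $\Lambda=1+\|x^0\|_{L^2}$, and fix $t_0\in\Omega'$. Let $T=\rho\,a_\tau(t_0)^{1/2}$. Here $\rho>0$ is chosen, independently of $t_0$ and $\tau$, so that $t_0+TU_4$ stays in a fixed compact subset of $\Omega$. Define
$$u(t)=\frac{x^0(t_0+Tt)}{\rho^2\Lambda},\qquad \ell(t)=u(0)+Du(0)t,\qquad \bar A_k=A_k(t_0).$$
By (7), $u$ is bounded by $c$ in $W^{2,q}(U_4)$ and in $C^{1,1/2}(U_4)$.

We express the multipliers in the new variable and freeze the coefficients of (5) at $t_0$. This gives
$$\Delta u=F+\sum_{k=1}^{l+m}\bar A_k^Tw_k .$$
Here $w_k=\mu_k\zeta_k$ with $\mu_k=\tau_i/\Lambda\in[0,1]$ for $k\in I_i$, and $w_{l+j}=\lambda_j/\Lambda$. All $w_k$ are bounded by $c$. The function $F$ collects the terms $V^i_x$, the first order part of $\mathcal L_\tau$, and the errors from freezing $a_\tau$ and $A_k$. Thus, for a constant vector $F_0$ with $|F_0|\le c$,
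$$|F(t)-F_0|\le c|t|^\gamma+c|t|\,|D^2u(t)| .$$
Since $q=2d$, it follows that $(r^{-d}\int_{U_r}|F-F_0|^q)^{1/q}\le cr^\gamma$ for $r\le4$.

Lemma 1 therefore applies to $u$ with a bound $c$. As $\Pi F_0=0$, we obtain, with $r=e^{-\sigma}$,
$$M'=e_0+\sum_kY_k,\qquad Y_k=-\frac{\bar A_k^T\,\Pi[w_k(r\,\cdot)]}{d+2},\qquad\int_0^\infty|e_0|\,d\sigma\le c .\tag{8}$$

Let $E_k\subset\mathcal H^n$ consist of the polynomials with values in the range of $\bar A_k^T$. Then $Y_k\in E_k$. Put $Q_k(\sigma)=\bar A_kM(\sigma)$. By the rank condition, the positive eigenvalues of $\sum_{k\in S}\bar A_k^T\bar A_k$ lie in $[1/c,c]$. Hence $|\pi_SM|^2$ is comparable to $\sum_{k\in S}|\bar A_kM|^2$ for every $M\in\mathcal H^n$. In particular $|\pi_kM|$ is comparable to $|Q_k|$, and $\kappa$ in Lemma 3 can be chosen independently of $t_0$.

Define
$$v_k(t)=A_k(t_0+Tt)u(t)\quad(k\le l),\qquad v_{l+j}(t)=\frac{g^j(x^0(t_0+Tt))}{\rho^2\Lambda}.$$
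There are affine maps $\ell_k$ with $|v_k-\ell_k-\bar A_k(u-\ell)|\le c|t|^2$. For $k>l$ this is clear. For $k\le l$, write
$$v_k=A_k\ell+\bar A_k(u-\ell)+(A_k-\bar A_k)(u-\ell).$$
The first term has bounded second derivatives, and the last is at most $c|t|^2$. With $L_k^\sigma(t)=r^{-2}\ell_k(rt)$, estimate (3) gives
$$\big|r^{-2}v_k(rt)-L_k^\sigma(t)-Q_k(\sigma)(t)\big|\le c_0\qquad(|t|\le2).\tag{9}$$

*Step 2. The constraints.* Let $k>l$ and put $H=L_k^\sigma+Q_k(\sigma)$. Since $v_k\le0$, the harmonic function $c_0-H$ is nonnegative in $U_2$.

For almost every $\sigma$ with $Y_k(\sigma)\ne0$, complementarity in (6) shows that $v_k(r\,\cdot)$ vanishes at some point of $\mathbb S$. At that point $c_0-H\le2c_0$. Harnack's inequality gives $|H|\le c$ on $\mathbb S$, and so $|Q_k|=|\Pi H|\le c$. Thus $Y_k=0$ whenever $|\pi_kM|$ is large, and (4) holds for a suitable $R$.

*Step 3. The norms, while the affine part is small.* Let $k\le l$ and $v(\theta)=r^{-2}v_k(r\theta)$. By homogeneity, $\zeta_k(r\theta)\in\partial\varphi_k(v(\theta))$. Therefore
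$$\zeta_k\cdot Q_k=\varphi_k(v)+\zeta_k\cdot(Q_k-v)\ge\varphi_k(Q_k)-c|Q_k-v| .$$
By (9) and the equivalence of norms on $\mathcal H^{n_k}$, there are constants $\eta_0,c_1>0$ such that
$$\int_{\mathbb S}\zeta_k(r\theta)\cdot Q_k(\sigma)(\theta)\,d\theta\ge2\eta_0|Q_k|-c_1\big(\|L_k^\sigma\|+1\big).$$
Put $\delta=\eta_0/c_1$ and
$$\sigma_k=\inf\big\{\sigma\ge0:\ \|L^\sigma_k\|\ge\delta(|Q_k(\sigma)|+1)\big\}\in[0,\infty].$$
For almost every $\sigma<\sigma_k$ we then have
$$\langle M,Y_k\rangle\le-\frac{\mu_k}{d+2}\big(\eta_0|Q_k|-c\big),\qquad|Y_k|\le c\mu_k .$$
Both bounds are proportional to $\mu_k$. Hence (4) holds on $[0,\sigma_k)$, with $R$ and $\eta$ independent of the weights.

*Step 4. The norms, once the affine part dominates.* Suppose that $\sigma_k<\infty$, and let $\sigma=\sigma_k+h$ with $h\ge0$. By scaling and continuity,
$$\|L_k^\sigma\|\ge e^h\|L_k^{\sigma_k}\|\ge\delta e^h\big(|Q_k(\sigma_k)|+1\big).$$
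By (9) and (2), on $\mathbb S$,
$$|v-L_k^\sigma|\le c\big(|Q_k(\sigma_k)|+1\big)(1+h)\le c(1+h)e^{-h}\|L_k^\sigma\| .$$
Lemma 2(a) gives
$$|Y_k(\sigma)|\le c\big((1+h)e^{-h}\big)^\gamma+c\,\big|\Pi[\nabla\varphi_k(\ell_k(r\,\cdot))]\big| .$$
By Lemma 2(b), $\int_{\sigma_k}^\infty|Y_k|\,d\sigma\le c$.

*Step 5. Conclusion.* In (8), move the terms $Y_k\mathbf 1_{[\sigma_k,\infty)}$, $k\le l$, into $e_0$. The integral of the new error is at most $c$, and the remaining terms satisfy (4). Lemma 3 and (2) give $|M(\sigma)|\le c$ for all $\sigma$. By (3),
$$|u(t)-\ell(t)|\le c|t|^2\qquad(|t|\le1).$$
Since $Dx^0\in W^{1,q}_{\rm loc}$ and $q>d$, the function $Dx^0$ is differentiable at almost every $t_0$, and its derivative agrees a.e. with the weak one. At such points $|D^2x^0(t_0)|\le c\Lambda$. □

No convexity of $V^i$ was used. The conclusion cannot be improved to $C^2$, since $\frac12t_1|t_1|$ minimizes $\int(\frac12|Dx|^2+|x|)$ for its boundary values.

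## 4. Wolfe and Mond–Weir vector duality

The Wolfe dual of (MP) is

$$\text{(WD)}\quad\text{Maximize }(W_1,\dots,W_p),\qquad W_i=\int_\Omega\big[f^i(t,y,Dy)+y\cdot z_i+\lambda\cdot g(y)\big]dt,$$
subject to
$$\mathcal L_\tau y=\sum_i\tau_i\big[V^i_x(t,y)+z_i\big]+\sum_j\lambda_jb_j\quad\text{a.e.},\tag{10}$$
$$y\in Z,\qquad y-\phi\in H^1_0,\qquad z_i\in L^\infty,\qquad z_i(t)\in C_i(t)\ \text{ a.e.},$$
$$\lambda\in L^2\cap L^\infty_{\rm loc},\qquad\lambda\ge0,\qquad\tau\ge0,\qquad\sum_i\tau_i=1.$$

The Mond–Weir dual (MD) is obtained by removing $\lambda\cdot g(y)$ from the objectives and adding the constraint $\lambda\cdot g(y)\ge0$ a.e.

For square root terms, $z_i=B_i\omega_i$ with $\omega_i^TB_i\omega_i\le1$. In [9] a single $\omega$ serves all objectives, but this is not possible in general. If $n=1$, $B_1=1$, $B_2=4$ and $x>0$, the equalities $xB_i\omega=(xB_ix)^{1/2}$ require both $\omega=1$ and $\omega=1/2$.

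Weak duality is proved in the usual way. We record it because its equality case is needed in Section 5.

**Theorem 2 (Weak Duality).** *Assume* (H1), *and let each functional $\int f^i$ be strictly convex on $\phi+H^1_0$, as is the case when $V^i$ is convex in $x$. Let $x\in X$. Let $(y,\tau,z,\lambda)$ be feasible for* (WD) *or* (MD), *with objective vector $W$. If $J_i(x)\le W_i$ for all $i$, then $x=y$ and $J(x)=W$.*

**Proof.** A feasible point of (MD) is feasible for (WD), where its objective values are at least as large. So it suffices to treat (WD). By (10), $y$ is a critical point on $\phi+H_0^1$ of the strictly convex functional
$$\Psi(x)=\int_\Omega\Big[\sum_i\tau_i\big(f^i(t,x,Dx)+x\cdot z_i\big)+\lambda\cdot g(x)\Big]dt .$$
If $x\ne y$, then $\sum\tau_iJ_i(x)\ge\Psi(x)>\Psi(y)=\sum\tau_iW_i$, which is a contradiction. Hence $y=x\in X$, and then $W_i\le J_i(x)$ for every $i$. □

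**Theorem 3 (Strong Duality).** *Assume* (H1) *and* (H2), *and let $x^0$ be efficient for* (MP). *There are $\tau,z,\lambda$ such that $(x^0,\tau,z,\lambda)$ is feasible for* (WD) *and* (MD), *with objective vector $J(x^0)$ in both. Under the convexity assumption of Theorem 2, this point is efficient for both duals.*

**Proof.** Take the multipliers of Lemma 4. By Theorem 1, $x^0\in Z$. Relations (5)–(7) give feasibility and equality of the objective vectors. A dual point dominating this one would contradict Theorem 2 with $x=x^0$. □

## 5. Characterization of the nondifferentiable terms

In this section the sets $C_i$ do not depend on $t$. The *exposed faces* of a compact convex set $C$ are
$$C^\xi=\{z\in C:\ \xi\cdot z=s(\xi|C)\},\qquad\xi\in R^n .$$
They include $C^0=C$, and $(C+C')^\xi=C^\xi+C'^{\,\xi}$. Put
$$o_C(x)=s(x|C)-s(-x|C).$$
The set $C$ is centrally symmetric, about some point, if and only if $o_C$ is linear.

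**Lemma 5.** *Let $d=2$. Let $C\subset R^n$ be compact, convex and not centrally symmetric, and put $h=s(\cdot|C)$. There is an $n\times2$ matrix $A$ such that $h$ is differentiable at $A\theta$ for almost every $\theta\in\mathbb S$, and $\Pi[\nabla h(A\,\cdot)]\ne0$.*

**Proof.** Identify $R^2$ with the complex plane, write $\theta=e^{\mathrm i\vartheta}$, and set
$$\psi(A)=\int_0^{2\pi}h(A\theta)e^{-3\mathrm i\vartheta}\,d\vartheta .$$
We first show that $\psi\not\equiv0$. The function $o_C$ is odd and homogeneous but not linear, so it fails to be additive on some plane. Hence, for some matrix $A_0$, the function $h(A_0\theta)$ has a nonzero Fourier coefficient of odd order at least three.

Let $\Psi$ be continuous and positively homogeneous of degree $-2$ on $R^2\setminus\{0\}$, and let $S$ be an invertible real linear map. The substitution $\theta\mapsto S\theta/|S\theta|$ gives
$$\int_0^{2\pi}\Psi(\theta)\,d\vartheta=|\det S|\int_0^{2\pi}\Psi(S\theta)\,d\vartheta .$$
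Take $Sz=z-w\bar z$ with $|w|<1$, and $\Psi(z)=h(A_0S^{-1}z)z^{-3}$. Expanding $(S\theta)^{-3}$, we obtain
$$\psi(A_0S^{-1})=(1-|w|^2)\sum_{k\ge0}\binom{k+2}2w^k\int_0^{2\pi}h(A_0\theta)e^{-\mathrm i(2k+3)\vartheta}\,d\vartheta .$$
The power series is not identically zero. Thus the open set $\{\psi\ne0\}$ is nonempty.

By the theorems of Rademacher and Fubini, almost every $A$ has the stated differentiability property. Choose such an $A$ with $\psi(A)\ne0$, and put $\chi(\vartheta)=h(A\theta)$. Then $A^T\nabla h(A\theta)=(\chi+\mathrm i\chi')e^{\mathrm i\vartheta}$ a.e. Integration by parts gives
$$\int_0^{2\pi}A^T\nabla h(A\theta)\,e^{2\mathrm i\vartheta}\,d\vartheta=4\overline{\psi(A)}\neq0 .$$
Hence $\nabla h(A\theta)$ has a nonzero second harmonic. □

**Theorem 4 (Failure of Strong Duality).** *Let $C_1,\dots,C_p$ be arbitrary nonempty compact convex sets, one of which has an exposed face that is not centrally symmetric. Take $f^i=\frac12|Dx|^2$ and $m=0$, and let $t_0\in\Omega$. Then, for some $\phi$, problem* (MP) *has an efficient solution $x^0\in C^1(\bar\Omega)$ with*
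$$\liminf_{r\to0}\ \frac{\max_{|t|=r}|x^0(t_0+t)-x^0(t_0)-Dx^0(t_0)t|}{r^2\log(1/r)}>0 .\tag{11}$$
*In particular $x^0\notin Z$. No feasible point of* (WD) *or* (MD) *has objective vector $J(x^0)$.*

**Proof.** Let $C_i^\xi$ be the face in question. Choose $\tau$ with positive entries and sum one, close to the $i$th unit vector, and put $C=\sum_j\tau_jC_j$. A limit of linear functions is linear, so we may assume that $C^\xi$ is not centrally symmetric. Let $h=s(\cdot|C)$ and $h_\xi=s(\cdot|C^\xi)$. Apply Lemma 5 to $C^\xi$ to obtain $A$, and put $\zeta(\theta)=\nabla h_\xi(A\theta)$.

We construct a solution in a planar disc $U_\rho$, $\rho\ge4$, with prescribed value and gradient at the origin. The operator
$$\mathcal Tf(t)=\int_{U_\rho}\big[\Gamma(y-t)-\Gamma(y)+t\cdot\nabla\Gamma(y)\big]f(y)\,dy$$
is bounded from $L^\infty$ to $W^{2,4}(U_\rho)$. We have $\Delta\mathcal Tf=f$, and $\mathcal Tf$ vanishes at $0$ together with its gradient.

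Let $h^\varepsilon$ be a mollification of $h$. Its gradient is bounded independently of $\varepsilon$. Schauder's theorem in $C(\bar U_\rho,R^n)$ gives a solution of
$$u_\varepsilon=\xi+At+\mathcal T[\nabla h^\varepsilon(u_\varepsilon)].$$
Along a subsequence, $u_\varepsilon\to u$ in $C^1$ and $\nabla h^\varepsilon(u_\varepsilon)\to f$ weak\* in $L^\infty$. The subgradient inequality passes to the limit. Hence
$$\Delta u=f\in\partial h(u),\qquad u(0)=\xi,\qquad Du(0)=A .$$
After changing $f$ on a null set, the inclusion holds everywhere.

Write $u(r\theta)=\xi+rw_r$, so that $w_r\to A\theta$ as $r\to0$. The point $f(r\theta)\in C$ maximizes $z\cdot(\xi+rw_r)$ over $C$. Thus, for every $z\in C^\xi$,
$$0\le h(\xi)-f(r\theta)\cdot\xi\le r\,\big(f(r\theta)-z\big)\cdot w_r .$$
Every limit point of $f(r\theta)$ therefore lies in $C^\xi$ and maximizes $z\cdot A\theta$ there. Consequently $f(r\theta)\to\zeta(\theta)$ for almost every $\theta$. By (1) and dominated convergence,
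$$M(\sigma)/\sigma\to-\tfrac14\Pi\zeta\ne0 .$$
By (3), $u$ satisfies (11) at the origin.

For general $d$, translate $t_0$ to $0$, take $\rho$ large, and put $x^0(t)=\phi(t)=u(t_1,t_2)$. Since $\Delta x^0\in\partial h(x^0)$, this function minimizes the convex functional $\sum\tau_jJ_j$. It is efficient because all weights are positive. If a dual feasible point had objective vector $J(x^0)$, Theorem 2 would give $x^0=y\in Z$, contrary to (11). □

**Definition 2.** A compact convex set is *round* if it is a neighborhood of $0$ in a subspace $E$ with $\dim E\ge2$, and its support function on $E$ is differentiable away from $0$, with Hölder continuous gradient on the unit sphere. Let $\mathcal K$ be the class of Minkowski sums of one polytope and finitely many round sets. The polytope may be a point, and there may be no round summands. A *zonotope* is a finite Minkowski sum of segments, which may be degenerate.

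The class $\mathcal K$ contains all polytopes, all ellipsoids of any dimension, and the unit balls of all $\ell^r$ norms. Round sets need not be symmetric.

**Theorem 5 (Characterization).** *Fix $\Omega$ and $C_1,\dots,C_p\in\mathcal K$. The following are equivalent.*

(i) *For all $f^i,g,\phi$ satisfying* (H1), *every efficient solution of* (MP) *belongs to $Z$.*

(ii) *For all such data and every efficient solution $x^0$, some feasible point of* (WD) *has objective vector $J(x^0)$.*

(iii) *Statement* (ii) *holds with* (MD) *in place of* (WD).

(iv) *Every exposed face of every $C_i$ is centrally symmetric.*

(v) *Every $C_i$ is the sum of a zonotope and finitely many round sets symmetric about the origin.*

**Proof.** Assume (v). Then $s(\cdot|C_i)$ is a linear function plus a sum of smooth norms composed with constant matrices. The linear function can be absorbed in $V^i$, which only translates the dual variable $z_i$. Now (H2) holds, and Theorems 1 and 3 give (i)–(iii). By Theorem 4, each of (i)–(iii) implies (iv).

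Assume (iv), and let $C$ be one of the sets. Round summands spanning the same subspace have a round sum. So we may write $C=T+\sum_EC_E$, where $T$ is a polytope and the round sets $C_E$ span distinct subspaces $E$. The face $C_E^\xi$ equals $C_E$ if $\xi\perp E$, and is a point otherwise. Hence
$$o_{T^\xi}+\sum_{E\perp\xi}o_{C_E}\quad\text{is linear for every }\xi .\tag{12}$$

The sum in (12) is $C^1$ outside finitely many subspaces of codimension at least two. Their complement is open, dense and connected. On this complement, the gradient of the piecewise linear function $o_{T^\xi}$ is continuous and takes finitely many values. It is therefore constant, and $o_{T^\xi}$ is linear.

Thus all faces of $T$ are centrally symmetric. A polytope whose two-dimensional faces are centrally symmetric is a zonotope [17, Section 3.5], so $T$ is a zonotope.

Let $E_0$ be one of the subspaces. Choose $\xi\in E_0^\perp$ which is not orthogonal to any of the subspaces $E\not\subset E_0$. By (12), $\sum_{E\subset E_0}o_{C_E}$ is linear. Induction on $\dim E_0$ shows that each $C_E$ is centrally symmetric. Moving the centers into $T$ gives (v). □

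**Corollary 1.** *If the $C_i$ are polytopes, statements* (i)–(iii) *hold if and only if all of them are zonotopes. If the nondifferentiable term of each objective is the $\ell^r$ norm of $x\in R^n$, $1\le r\le\infty$, they hold if and only if $r<\infty$ or $n\le2$.*

**Proof.** The first assertion follows from (iv), (v) and the result quoted from [17]. For $1<r<\infty$ the norm is smooth. For $r=1$ the set is a cube. For $r=\infty$ it is a cross-polytope, which is a zonotope when $n\le2$ and has a triangular face when $n\ge3$. □

Outside $\mathcal K$, condition (iv) remains necessary by Theorem 4, but we do not claim that it is sufficient. Finally, we show that the form of $f^i$ in (H1) cannot be replaced by strong convexity in $Dx$.

**Theorem 6.** *Let $d=2$, $\Omega=U_1$, $n=5$, $p=4$ and $m=0$. There are constant rank one matrices $B_i\ge0$ and a linear function $V$ with the following property. Arbitrarily near $\frac12|Dx|^2$ there is a positive definite quadratic form $\mathcal A(Dx)$ such that, for some $\phi$, the problem with objectives*
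$$\int_\Omega\big[\mathcal A(Dx)+V(x)+(x^TB_ix)^{1/2}\big]dt$$
*has an efficient solution outside $Z$.*

**Proof.** Write $x=(v,w)$ with $v=(v_0,v_1,v_2)$ and $w\in R^2$. Define $B_i$ by
$$(x^TB_ix)^{1/2}=|\xi_i\cdot v|,\qquad\xi_i=\big(\varepsilon,\cos\tfrac{i\pi}2,\sin\tfrac{i\pi}2\big),\quad i=1,\dots,4,$$
where $\varepsilon>0$ will be small. We use polar coordinates $(r,\vartheta)$. Let $\chi$ be the $2\pi$-periodic function equal to $1$ for $|\vartheta|<\pi/3$ and to $-1$ on the rest of $[-\pi,\pi]$. Put $\chi_i=\chi(\cdot-i\pi/2)$.

Let $\mu$ be the even $2\pi$-periodic function given by
$$16\mu(\vartheta)=\begin{cases}2+\cos2\vartheta,&0\le\vartheta\le\pi/3,\\ \sqrt3\sin2\vartheta,&\pi/3\le\vartheta\le2\pi/3,\\ -2-\cos2\vartheta,&2\pi/3\le\vartheta\le\pi.\end{cases}$$
It is $C^1$, strictly decreasing on $[0,\pi]$, and satisfies
$$\mu'(\pi/3)<0,\qquad\mu(\vartheta-\pi)=-\mu(\vartheta),\qquad\mu''+4\mu=\tfrac14(\chi_4-\chi_2).$$

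Let $\psi=\sum_{j\ge0}\psi_j\cos4j\vartheta$ be the $\pi/2$-periodic solution of $\psi''+4\psi=\frac14\sum_i\chi_i$. It is $C^{1,1}$. We have $\psi_1\ne0$, because $\int_{-\pi/3}^{\pi/3}\cos4\vartheta\,d\vartheta\ne0$. Put $\Theta=\mu+\varepsilon^2\psi$ and $b=-4\Theta(\pi/3)/\varepsilon$, and define
$$v_0=r^2\big(\varepsilon\psi(\vartheta)+b/4\big),\qquad v_1=r^2\mu(\vartheta),\qquad v_2=r^2\mu(\vartheta-\pi/2).$$
Then
$$\xi_i\cdot v=r^2\big[\Theta(\vartheta-i\pi/2)-\Theta(\pi/3)\big].$$
On $[0,\pi]$ we have $|\mu(\vartheta)-\mu(\pi/3)|\ge|\vartheta-\pi/3|/c$, while $\psi$ is even and Lipschitz. So for small $\varepsilon$ the sign of $\xi_i\cdot v$ is $\chi_i$ a.e. Therefore
$$\Delta v=(b,0,0)+\frac14\sum_i\xi_i\operatorname{sgn}(\xi_i\cdot v).\tag{13}$$

Take $V=bv_0$. For small $\delta\ne0$, take
$$\mathcal A(Dx)=\tfrac12|Dx|^2-\delta\,\partial_1v_0\operatorname{div}w+\tfrac12\delta^2(\partial_1v_0)^2 .$$
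Solve $\Delta\omega=\partial_1v_0$ in $U_5$ and put $w=\delta\nabla\omega$. Then $\Delta w=\delta\nabla\partial_1v_0$, which is the Euler equation for $w$. Also $\operatorname{div}w=\delta\partial_1v_0$, so the terms containing $\delta$ cancel in the Euler equation for $v$, which reduces to (13). Thus $x^0=(v,w)$ minimizes the convex functional $\frac14\sum J_i$ for its own boundary values, and it is efficient.

The function $\Delta w_1=\delta\partial_1^2v_0$ is bounded and homogeneous of degree zero. Now $\partial_1^2(r^2\cos4j\vartheta)$ is constant for $j=0$, and contains only the frequencies $4j$ and $4j\pm2$ for $j\ge1$. For $j=1$ it equals
$$6\cos2\vartheta-6\cos4\vartheta+2\cos6\vartheta .$$
Hence $\Pi[\Delta w_1]=6\delta\varepsilon\psi_1\cos2\vartheta\neq0$. By (1) and (3), $w_1$ is not $C^{1,1}$ near the origin. □

## References

[1] R. Aharoni, P. Duchet, B. Wajnryb, Successive projections on hyperplanes, J. Math. Anal. Appl. 103 (1984) 134–138.

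[2] J. Andersson, E. Lindgren, H. Shahgholian, Optimal regularity for the no-sign obstacle problem, Comm. Pure Appl. Math. 66 (2013) 245–262.

[3] J. Andersson, H. Shahgholian, N.N. Uraltseva, G.S. Weiss, Equilibrium points of a singular cooperative system with free boundary, Adv. Math. 280 (2015) 743–771.

[4] J. Andersson, G.S. Weiss, Cross-shaped and degenerate singularities in an unstable elliptic free boundary problem, J. Differential Equations 228 (2006) 633–640.

[5] C.R. Bector, I. Husain, Duality for multiobjective variational problems, J. Math. Anal. Appl. 166 (1992) 214–229.

[6] L. Du, X. Tang, C. Wang, Optimal regularity of solutions to a singular cooperative system, arXiv:2609.13604, 2026.

[7] D. Gilbarg, N.S. Trudinger, Elliptic Partial Differential Equations of Second Order, 2nd ed., Springer, Berlin, 1983.

[8] E. Indrei, A. Minne, L. Nurbekyan, Regularity of solutions in semilinear elliptic theory, arXiv:1601.05219, 2016.

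[9] D.S. Kim, A.L. Kim, Optimality and duality for nondifferentiable multiobjective variational problems, J. Math. Anal. Appl. 274 (2002) 255–278.

[10] S.K. Mishra, R.N. Mukherjee, On efficiency and duality for multiobjective variational problems, J. Math. Anal. Appl. 187 (1994) 40–54.

[11] R. Meshulam, On products of contractions, Discrete Math. 154 (1996) 307–310.

[12] Ş. Mititelu, S. Treanţă, Efficiency conditions in vector control problems governed by multiple integrals, J. Appl. Math. Comput. 57 (2018) 647–665.

[13] B. Mond, M. Schechter, Nondifferentiable symmetric duality, Bull. Austral. Math. Soc. 53 (1996) 177–188.

[14] B. Mond, T. Weir, Generalized concavity and duality, in: S. Schaible, W.T. Ziemba (Eds.), Generalized Concavity in Optimization and Economics, Academic Press, New York, 1981, pp. 263–279.

[15] R.T. Rockafellar, Integrals which are convex functionals, Pacific J. Math. 24 (1968) 525–539.

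[16] O. Savin, H. Yu, On the multiple membranes problem, arXiv:1801.05523, 2018.

[17] R. Schneider, Convex Bodies: The Brunn–Minkowski Theory, 2nd ed., Cambridge University Press, Cambridge, 2014.

[18] N.N. Uraltseva, Two-phase obstacle problem, J. Math. Sci. 106 (2001) 3073–3077.

[19] Z. Wang, X. Zhou, Improved $C^{1,1}$ regularity for multiple membranes problem, arXiv:2308.00172, 2023.
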